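# Weakly Differentiable Spectral and Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a compact Lie group act isometrically on a Riemannian manifold, let $k\ge1$ be an integer and let $1\le p<\infty$. We ask whether an invariant function is locally in $W^{k,p}$ as soon as its derivatives normal to the orbits are locally in $L^p$ and natural Neumann conditions hold on the boundary of the orbit space. We prove that this is so exactly when $k-N/p$ is not a positive odd integer for any $N\ge2$ that is the codimension of a stratum lying over a boundary face. For linear actions, the same condition is necessary and sufficient for the normal part of the $k$-th derivative to control the whole derivative in $L^p$. For functions of the eigenvalues of a real symmetric matrix we characterize $W^{k,p}$ for all these $k$ and $p$. The exceptional cases are then $p=2$ with $k$ even and $p=1$ with $k\ge3$ odd. They require one further integrability condition for each pair of adjacent eigenvalues.

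**Keywords:** spectral function, Sobolev space, Chevalley restriction theorem, orbit space, Hardy inequality.

**2020 Mathematics Subject Classification:** 46E35, 15A18, 57S15

## 1 Introduction

A function $F$ of a real symmetric matrix is *spectral* if orthogonal conjugation leaves it unchanged. It then has the form $f\circ\lambda$, where $\lambda$ is the vector of eigenvalues, and one expects $F$ to be exactly as regular as the symmetric function $f$. For polynomials this is Chevalley's restriction theorem. Lewis and Sendov [9] proved it for second derivatives, computed the Hessian, and conjectured it for all orders. The Hölder and $C^k$ classes are treated in [3, 14], and formulae for higher derivatives in [13]. There are smooth versions for other groups [6, 11] and ultradifferentiable versions [12].

These results measure derivatives pointwise. Variational problems, differential equations and random matrix theory often measure them in the mean. The natural guess is that $F$ lies in the Sobolev space $W^{k,p}$ just when $f$ lies in the corresponding space with the Vandermonde weight. The pointwise theory does not decide this, because the derivatives of $F$ contain divided differences of $f$, which average over places where the weight vanishes.

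The question makes sense for any isometric action of a compact group. The diagonal matrices form the normal space to a generic conjugacy class, so the derivatives of $f$ are the derivatives of $F$ *normal to the orbits*. Most actions have nothing like a diagonal form, but they all have normal directions. Do the derivatives in these directions determine Sobolev regularity?

We answer this for every such action, every integer $k\ge1$ and every $1\le p<\infty$. The only obstruction comes from the *walls*, the strata that project to codimension one in the orbit space. Suppose no wall of codimension $N\ge2$ makes $k-N/p$ a positive odd integer. Then the normal derivatives, together with Neumann conditions at the walls, characterize $W^{k,p}$ (Theorem 3.2). Otherwise they do not (Theorem 3.3). The deeper singularities impose no conditions and exclude no exponents. For linear actions we obtain a scale-invariant inequality of Korn type, with the same exact range of validity (Theorem 3.4).

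For real symmetric matrices the natural guess thus fails in $W^{2,2},W^{4,2},\dots$ and in $W^{3,1},W^{5,1},\dots$, and nowhere else. Theorem 4.1 gives the correct condition in these cases too. For general actions we prove failure at the exceptional exponents but do not give a replacement condition. All constants depend on the action, on $k$ and on $p$.

The closest earlier results we know concern a single wall: radial functions [7, 10], and axisymmetric functions with $p=2$ [4], where the special role of even orders already appears. Lemma 2.3 is a version of those results. The relation between the metric of an orbit space and its smooth functions is studied in [1, 2]. Our treatment of the deeper strata follows the pattern of Kondrat'ev's theory [8], in which homogeneous solutions of a model problem produce exceptional exponents. The main point is that here every solution that could do harm is a polynomial (Lemma 2.4). The use of focal points in that lemma is in the spirit of [15, 2].

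## 2 Notation and preliminary results

Fix $k\ge1$ and $1\le p<\infty$. We write $\|\cdot\|_U$ for the norm of $L^p(U)$ and $\|\cdot\|_{l,U}$ for that of $W^{l,p}(U)$. The norm of a symmetric form is $|T|=\max_{|h|\le1}|T[h,\dots,h]|$. The letter $C$ denotes constants independent of the function being estimated.

Let a compact Lie group $G$ act isometrically on a connected Riemannian manifold $M$ without boundary. The isotropy group $G_x$ acts on the normal space $\nu_x$ of the orbit $Gx$. We split this *slice representation* orthogonally as
$$\nu_x=E\oplus Z,\qquad N=\dim Z,$$
where $E$ is the fixed subspace. We write its points as $v=(y,z)$, and put $z=ru$ with $|u|=1$. There are three kinds of points.

- The point $x$ is *principal* if $Z=0$.
- It is a *wall point of codimension $N$* if $Z\ne0$ and $G_x$ is transitive on the unit sphere of $Z$.
- Otherwise it is *deep*. Then $N\ge2$, and every orbit in $Z$ has codimension at least two, since an orbit of codimension one would be a whole sphere.

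We call $(k,p)$ *resonant* if $k-N/p$ is a positive odd integer for some wall point of codimension $N\ge2$.

We use the following consequences of the slice and principal orbit theorems [5]. The set $M_0$ of principal points is open and of full measure. It consists of the points whose isotropy groups lie in one particular conjugacy class, and $M_0\to M_0/G$ is a Riemannian submersion. For small $v\in\nu_x$, the isotropy group and slice representation of $M$ at $\exp_xv$ agree with those of the $G_x$-space $\nu_x$ at $v$. If $\mathfrak m$ is a complement to the Lie algebra of $G_x$, then
$$(X,v)\mapsto e^X\exp_xv,\qquad X\in\mathfrak m,\ v\in\nu_x, \tag{1}$$
is a chart near $x$. In this chart an invariant function $F$ becomes its *slice function* $f(v)=F(\exp_xv)$. The Sobolev norms of $F$ on a small tube around $Gx$ are comparable with those of $f$ on the corresponding ball. At a wall point we write $f(y,z)=\phi(y,|z|)$, and at a principal point we put $\phi=f$.

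For an invariant $F\in W^{k,p}_{\rm loc}(M_0)$ and $l\le k$, put
$$H^lF(x)=\max\{|\nabla^lF(x)[\xi,\dots,\xi]|:\ \xi\in\nu_x,\ |\xi|\le1\},\qquad H^0F=|F|.$$
This measures the $l$-th derivative of $F$ along geodesics normal to the orbit. We say that $F$ satisfies the *Neumann conditions* if, at each wall point and for almost all small $y$,
$$\lim_{r\downarrow0}\partial_r^j\phi(y,r)=0\qquad\text{for all odd } j \text{ with } 1\le j\le k-N/p .$$

**Lemma 2.1** *Let $F$ be invariant and locally of class $W^{k,p}$ on the principal part of a tube around $Gx$. The following hold for almost all small $v$, with $H^lF$ evaluated at $\exp_xv$.*

*(i) If $H^kf$ refers to the linear action of $G_x$ on $\nu_x$, then*
$$H^kf\le C\Big(H^kF+|v|\,|D^kf|+\sum_{l<k}|D^lf|\Big).$$

*(ii) If $x$ is principal or a wall point, then $\sum_{l\le k}H^lF$ and $\sum_{l\le k}|D^l\phi|$ are comparable.*

*Moreover, if $H^kF=0$ then $F$ is smooth on the principal part.*

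**Proof.** (i) In the chart (1), the tangent space to the orbit at $(0,v)$ is $\mathfrak m\oplus T_v(G_xv)$. Let $\xi\in\nu_x$ be a unit vector normal to $G_xv$. Then $(0,\xi)$ is orthogonal to that tangent space in the metric at $(0,0)$. The metric at $(0,v)$ differs from this one by $O(|v|)$, so $(0,\xi)$ is within $C|v|$ of a vector normal to the $G$-orbit. Finally, $\nabla^kF$ equals $D^kf$ plus a bounded combination of lower derivatives.

(ii) Normal geodesics project to geodesics of $M_0/G$. Hence $H^lF$ is the norm of the symmetrized $l$-th covariant derivative of $\phi$ in the quotient metric. At a wall point, $(y,r)$ are coordinates on the quotient, and the inverse metric is the Gram matrix of their differentials. Evaluate it in the chart (1) at $v=(y,ru)$ with $u$ fixed. There $dr$ is the constant covector $\langle u,\cdot\rangle$. So the metric extends smoothly to $r=0$ and remains positive definite. At both kinds of point, the symmetrized covariant derivative is therefore $D^l\phi$ plus a smooth bounded combination of lower derivatives. This gives (ii).

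If $H^kF=0$, then $D^k\phi$ is a smooth combination of lower derivatives. Repeated differentiation shows that $\phi$ is smooth. ■

In the next two lemmas, $V=E\oplus Z$ is a Euclidean space with $N=\dim Z\ge2$.

**Lemma 2.2** *Let $f\in W^{k,p}_{\rm loc}(V\setminus E)$ vanish for $|v|>\rho$. For $l<k$ and $t\ge0$,*
$$\|D^lf\|_{\{|z|>t\}}\le C\rho^{k-l}\|D^kf\|_{\{|z|>t\}},$$
*with $C$ independent of $\rho$ and $t$. If $D^kf\in L^p(V\setminus E)$, then $f\in W^{k,p}(V)$.*

**Proof.** For $\psi=D^lf$, Hölder's inequality gives
$$|\psi(y,ru)|^pr^{N-1}\le\rho^{p-1}\int_r^\rho|\partial_s\psi(y,su)|^ps^{N-1}\,ds .$$
Integrate and iterate. Since $N\ge2$, almost every line parallel to a coordinate axis misses $E$. The last assertion follows from the description of Sobolev spaces by absolute continuity on lines. ■

For a function $\phi(y,r)$ and $j<k$, define
$$T_j\phi=\sum_{i=j}^{k-1}\frac{(-r)^{i-j}}{(i-j)!}\,\partial_r^i\phi .$$
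The Taylor polynomial of order $k-1$ of $\phi(y,\cdot)$ at $r$ is then $s\mapsto\sum_jT_j\phi(y,r)s^j/j!$. Put
$$B\phi=r^{j-k}T_j\phi\quad\text{if } j=k-N/p \text{ is a positive odd integer},\qquad B\phi=0\quad\text{otherwise}.$$
Let $\|\cdot\|_\mu$ be the $L^p$ norm for the measure $r^{N-1}dy\,dr$.

**Lemma 2.3** *Let $\phi\in W^{k,p}_{\rm loc}(E\times(0,\infty))$ have bounded support and satisfy $\|D^k\phi\|_\mu<\infty$. Put $f(y,z)=\phi(y,|z|)$.*

*(i) If $f\in W^{k,p}(V)$, then $\partial_r^j\phi(y,0+)=0$ for almost all $y$ and all positive odd $j<k-N/p$.*

*(ii) If these limits vanish and $\|B\phi\|_\mu<\infty$, then $f\in W^{k,p}(V)$ and*
$$\|D^kf\|_V\le C\big(\|D^k\phi\|_\mu+\|B\phi\|_\mu\big).$$

**Proof.** Put $s=k-j$ and $c=(-1)^s/(s-1)!$. For almost all $y$,
$$\partial_r^j\phi=c\int_r^\infty(t-r)^{s-1}\partial_r^k\phi(y,t)\,dt,\qquad T_j\phi=c\int_r^\infty t^{s-1}\partial_r^k\phi(y,t)\,dt. \tag{2}$$
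If $sp>N$, Hölder's inequality and dominated convergence show that both expressions have the same finite limit as $r\downarrow0$. For supports in a fixed bounded set, the norm of this limit in $L^p(E)$ is at most $C\|D^k\phi\|_\mu$.

(i) Mollify $f$ with a radial kernel. The approximations have smooth profiles that are even in $r$, so their limits vanish for odd $j$. Now use the bound just noted.

(ii) Divide $E\times(0,\infty)$ into cells $Q\times(\ell,2\ell)$, where $Q$ is a dyadic cube of side $\ell$. (If $E=0$, we take one "cube" of each side length, here and below.) On a cell, Poincaré's inequality gives a polynomial $P=\sum_jc_j(y)r^j$ of degree less than $k$ with
$$\sum_{l\le k}\ell^{l-k}\|D^l(\phi-P)\|_\mu\le C\|D^k\phi\|_\mu ,$$
where the norms are taken over the cell. By the chain rule, this also bounds the $k$-th derivative of $(\phi-P)(y,|z|)$.

For even $j$, the $k$-th derivative of $c_j(y)|z|^j$ is zero. For odd $j$ its norm is at most $C\ell^{j-k}\|c_j\|_\mu$, by scaling and the equivalence of norms on polynomials. Also $j!\,c_j=T_j\phi-T_j(\phi-P)$. Summing over the cells, we obtain
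$$\|D^kf\|_{V\setminus E}\le C\|D^k\phi\|_\mu+C\sum_{j<k,\ j\text{ odd}}\|r^{j-k}T_j\phi\|_\mu .$$
Let $\gamma=N-(k-j)p$. Hardy's inequality
$$\int_0^\infty|T|^pr^{\gamma-1}dr\le(p/|\gamma|)^p\int_0^\infty|rT'|^pr^{\gamma-1}dr$$
holds if $\gamma>0$ and $T(\infty)=0$, or if $\gamma<0$ and $T(0+)=0$. By (2), it bounds every term with $\gamma\ne0$ by $C\|D^k\phi\|_\mu$. The remaining term, if there is one, is $\|B\phi\|_\mu$. Lemma 2.2 completes the proof. ■

The next lemma is the reason why deep points produce no exceptional exponents.

**Lemma 2.4** *Let a compact group $K$ act orthogonally on $Z$, with all orbits of codimension at least two. Let $q\in W^{k,p}_{\rm loc}(Z\setminus0)$ be invariant and positively homogeneous of integer degree $j\ge0$, with $H^kq=0$. If $(k-j)p>N-1$, then $q$ is a polynomial.*

**Proof.** Sobolev's embedding on the unit sphere gives $q\in C^j(Z\setminus0)$. By Lemma 2.1, $q$ is smooth at principal points.

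Call the line $x+t\xi$ a *test line* if $x$ is principal and $\xi\in\nu_x\setminus\mathbb Rx$. Test lines miss the origin. Say that a function on $Z\setminus0$ has *degree at most $d$* if it is a polynomial of degree at most $d$ on every test line.

*Step 1: $q$ has degree at most $j$.* Let $\Pi$ be the plane spanned by $x$ and $\xi$. For $X$ in the Lie algebra of $K$, the skew form $\langle X\cdot,\cdot\rangle$ vanishes on $\Pi$. Hence $\Pi\subset\nu_w$ for every $w\in\Pi$. Near a principal point of $\Pi$, the restriction $q|_\Pi$ therefore has zero $k$-th derivative. It is a polynomial there, necessarily homogeneous of degree $j$.

The nonprincipal points of the line are isolated. Indeed, for $w$ on the line and small $s\ne0$, the isotropy group of $w+s\xi$ is $K_w\cap K_\xi$. This is the group fixing the whole line, and it equals $K_x$ because $K_x$ fixes $\nu_x$. So the continuous function $\partial_t^jq(x+t\xi)$ is locally constant off a discrete set, and hence constant.

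*Step 2: if $\psi\in C^1(Z\setminus0)$ has degree at most $d$, then its partial derivatives have degree at most $d-1$.* Here $\psi$ need not be invariant, and degree $-1$ means that the function vanishes on test lines.

Take a curve $(x(s),\xi(s))$ through $(x,\xi)$ in the normal bundle of $Kx$. Then
$$\frac{d}{ds}\Big|_{s=0}\psi\big(x(s)+t\xi(s)\big)=D\psi(x+t\xi)[x'(0)+t\xi'(0)]$$
is a polynomial in $t$ of degree at most $d$, being a pointwise limit of such polynomials. For $e\in\nu_x$, choose $x'=0$ and $\xi'=e$. The polynomial is then $t\,\partial_e\psi(x+t\xi)$. If $e$ is an eigenvector of the shape operator $S_\xi$ with eigenvalue $\kappa$, choose $x'(0)=e$ and let $\xi(s)$ be parallel in the normal bundle. The polynomial is then $(1-\kappa t)\,\partial_e\psi(x+t\xi)$.

Suppose $S_\xi$ is invertible. In both cases the linear factor has a real zero. Since $\partial_e\psi$ is continuous, the polynomial vanishes there, and we may divide. As $S_\xi$ is symmetric, these vectors $e$ span $Z$. This proves the claim on the given line. In general, $Kx$ lies in a sphere about the origin, so $S_{\xi+\varepsilon x}=S_\xi-\varepsilon I$. This is invertible for small $\varepsilon\ne0$, and we let $\varepsilon\to0$.

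*Step 3.* By the first two steps, $\Theta=D^jq$ is constant on test lines. Since $\dim\nu_x\ge2$ and $\Theta$ is continuous, it is constant on $\nu_x\setminus0$ for each principal $x$.

Let $w\ne0$, and let $\eta\in\nu_w$ be small. Then $w\in\nu_{w+\eta}$, so $\Theta(w+\eta)=\Theta(w)$ whenever $w+\eta$ is principal. By density this holds for all small $\eta\in\nu_w$. Equivariance gives
$$\Theta\big(g(w+\eta)\big)=g\cdot\Theta(w),\qquad g\in K.$$
Thus, near $Kw$, the map $\Theta$ is the tubular projection followed by a smooth map on the orbit. In particular $\Theta$ is smooth, and Step 2 applies once more. It gives $D\Theta=0$ at principal points, and hence on the connected set $Z\setminus0$. ■

## 3 Weakly differentiable invariant functions

We first prove an estimate for a linear action of a compact group $K$ on $V=E\oplus Z$ whose origin is deep. For use in Section 4, we allow slightly more general expressions than $H^k$.

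Suppose a seminorm $|\cdot|_u$ on symmetric $k$-forms on $V$ is assigned, measurably and $K$-invariantly, to each principal unit vector $u\in Z$. Put $\Lambda f(y,ru)=|D^kf(y,ru)|_u$. We call $\Lambda$ a *gauge* if the following hold for invariant $f$.

- **(G1)** $H^kf\le\Lambda f$, and $|\cdot|_u\le C|\cdot|$.
- **(G2)** Let $\Phi$ make an invertible affine change in one of the coordinates $y_1,y_2,\dots,r$, keeping the others and $u$ fixed. On compact sets where the old and new values of $r$ are positive,
$$\Lambda(f\circ\Phi)\le C\Big(\Lambda f+\sum_{l<k}|D^lf|\Big)\circ\Phi .$$

The expression $H^k$ is a gauge. Indeed, $\nu_{(y,ru)}$ depends only on $u$ and contains $E\oplus\mathbb Ru$. The map $D\Phi$ preserves $E\oplus\mathbb Ru$ and is scalar on its orthogonal complement, so it preserves the normal space.

**Proposition 3.1** *Let the origin be deep and let $\Lambda$ be a gauge. Suppose that every invariant neighbourhood $U$ of a point of $V\setminus E$ contains a neighbourhood $U'$ of that point such that*
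$$\|f\|_{k,U'}\le C\big(\|\Lambda f\|_U+\|f\|_{k-1,U}\big) \tag{3}$$
*for all invariant $f\in W^{k,p}(U)$. Then every invariant $f\in W^{k,p}_{\rm loc}(V\setminus E)$ with bounded support satisfies*
$$\|D^kf\|_{\{|z|>t\}}\le C\|\Lambda f\|_{\{|z|>t\}}\qquad(t=2^m,\ m\in\mathbb Z), \tag{4}$$
*with $C$ independent of $t$ and of the support.*

**Proof.** For a dyadic cube $Q\subset E$ of side $\ell$, put $\Omega_Q=Q\times\{\ell<|z|<4\ell\}$. Let $\Omega$ be this set for the unit cube $Q_0$.

*Step 1: an estimate on $\Omega$.* In the coordinates $(y,r,u)$, the set $\Omega$ is a box times a sphere. Extend an invariant $f\in W^{k,p}(\Omega)$ a short distance across each face in turn by higher-order reflection. Across a face $s=0$ the extension is $\sum_{i=1}^kc_if(-is)$, where $\sum_ic_i(-i)^l=1$ for $0\le l<k$. This preserves invariance and is bounded in $W^{k,p}$ and $W^{k-1,p}$. Cover $\overline\Omega$ by finitely many sets $U'$ whose sets $U$ lie in the enlarged domain. From (3) and (G2) we get
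$$\|f\|_{k,\Omega}\le C\big(\|\Lambda f\|_\Omega+\|f\|_{k-1,\Omega}\big). \tag{5}$$

Let $\mathcal K$ be the space of invariant $P\in W^{k,p}(\Omega)$ with $\Lambda P=0$. By (5) and Rellich's theorem, every bounded invariant sequence with $\|\Lambda f_i\|_\Omega\to0$ has a subsequence converging in $W^{k,p}(\Omega)$ to an element of $\mathcal K$. It follows, as in Peetre's lemma, that $\mathcal K$ is finite dimensional and
$$\inf_{P\in\mathcal K}\|f-P\|_{k,\Omega}\le C\|\Lambda f\|_\Omega . \tag{6}$$

*Step 2: the space $\mathcal K$.* Let $P\in\mathcal K$. It is smooth at principal points, and its $k$-th derivative vanishes on $E\oplus\mathbb Ru$. Hence
$$P(y,z)=\sum_{|\beta|+j<k}y^\beta q_{\beta j}(z), \tag{7}$$
where $q_{\beta j}$ is invariant and positively homogeneous of degree $j$. On the unit sphere, $q_{\beta j}$ is obtained by integrating $P(y,ru)$ against a fixed test function of $(y,r)$. So $q_{\beta j}\in W^{k,p}_{\rm loc}(Z\setminus0)$.

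Formula (7) extends $P$ to $V\setminus E$. For fixed $u$, the form $D^kP(y,ru)$ is a polynomial in $y$, $r$ and $1/r$, so the equation $\Lambda P=0$ persists. With this extension, $\mathcal K$ is invariant under dilations and under translations along $E$. Evaluating $D^kP$ on normal directions in $Z$ and comparing coefficients gives $H^kq_{\beta j}=0$.

If $(k-j)p>N-1$, Lemma 2.4 shows that $y^\beta q_{\beta j}$ is a polynomial of degree less than $k$. It contributes nothing to $D^kP$. For all the other terms, $j-k+N/p\ge1/p$. Homogeneity therefore gives, for $i\ge0$,
$$\|D^kP\|_{Q_0\times\{2^{-i}<|z|<2^{2-i}\}}\le C\,2^{-i/p}\,\|P\|_{Q_0\times\{2<|z|<4\}} . \tag{8}$$
The constant is uniform because the last factor is a norm on the finite-dimensional space $\mathcal K$.

*Step 3: summation.* Let $f$ be as in the statement, and put $h_Q=\|\Lambda f\|_{\Omega_Q}$. Rescaling (6) gives $P_Q\in\mathcal K$ with
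$$\ell^{-k}\|f-P_Q\|_{\Omega_Q}+\|D^k(f-P_Q)\|_{\Omega_Q}\le Ch_Q .$$
In particular $P_Q=0$ for large $\ell$. Let $\hat Q$ be the parent of $Q$, and put $R_Q=P_Q-P_{\hat Q}$. Comparing the two approximations on $Q\times\{2\ell<|z|<4\ell\}$ and rescaling (8), we find
$$\|D^kR_Q\|_{Q\times\{2^{-i}\ell<|z|<2^{2-i}\ell\}}\le C\,2^{-i/p}(h_Q+h_{\hat Q}).$$
On $\Omega_Q$ we have $f=(f-P_Q)+\sum_{Q'\supseteq Q}R_{Q'}$. Put $A_m=\{2^m<|z|<2^{m+2}\}$. Summing $p$-th powers over the cubes of each size, and then using the triangle inequality over sizes, gives
$$\|D^kf\|_{A_m}\le C\sum_{i\ge0}2^{-i/p}\|\Lambda f\|_{A_{m+i}} .$$
Only shells at least as large as $A_m$ occur on the right. Young's inequality for sequences now gives (4). ■

We return to an arbitrary isometric action.

**Theorem 3.2** *Suppose $(k,p)$ is not resonant. An invariant function $F$ on an invariant open set $U\subset M$ belongs to $W^{k,p}_{\rm loc}(U)$ if and only if*

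*(i) $F\in W^{k,p}_{\rm loc}(U\cap M_0)$,*

*(ii) $H^lF\in L^p_{\rm loc}(U)$ for $0\le l\le k$, and*

*(iii) $F$ satisfies the Neumann conditions in $U$.*

*Each $x\in U$ has an invariant neighbourhood $U'$ such that all these functions satisfy*
$$\|F\|_{k,U'}\le C\sum_{l\le k}\|H^lF\|_U . \tag{9}$$

**Proof.** Conditions (i) and (ii) are clearly necessary. Condition (iii) is necessary at walls with $N\ge2$ by Lemma 2.3(i), applied after a cutoff. For $N=1$, it is the classical necessary and sufficient condition for the even reflection of a $W^{k,p}$ function on a half-space to lie in $W^{k,p}$.

We prove regularity near $x$, together with (9), for all nonresonant actions at once. The induction is on the dimension of $G_x$ and then on its number of components.

**Case I.** If $x$ is principal, apply Lemma 2.1(ii).

**Case II.** Let $x$ be a wall point. Multiply $\phi$ by a cutoff that has small support and is independent of $r$ for small $r$. The Neumann conditions persist. Regularity then follows from Lemmas 2.1(ii) and 2.3(ii), or from reflection if $N=1$. This applies at every wall point, so $F$ is locally in $W^{k,p}$ on a fixed tube around $Gx$. With a fixed cutoff, the two parts of Lemma 2.3 (or reflection) and Lemma 2.1(ii) give (9).

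**Case III.** Let $x$ be deep, and put $K=G_x$ and $V=\nu_x$. Every slice representation of $V$ occurs in $M$, so $(k,p)$ is not resonant for $V$. The isotropy group of a point of $V\setminus E$ is a proper closed subgroup of $K$. By induction, (9) holds at such points, and it implies (3) for $\Lambda=H^k$. Thus Proposition 3.1 applies to $V$.

Let $\chi$ be a smooth invariant cutoff, equal to one near $Gx$ and supported in a tube of small radius $\rho$ inside $U$. Let $f$ be the slice function of $\chi F$. The induction hypothesis, now applied in $M$, gives $f\in W^{k,p}_{\rm loc}(V\setminus E)$. Combining (4) with Lemmas 2.1(i) and 2.2 yields
$$\|D^kf\|_{\{|z|>t\}}\le C\|H^k(\chi F)\|_U+C_1\rho\,\|D^kf\|_{\{|z|>t\}},$$
where $C_1$ is independent of $\rho$, $t$ and $F$. The left side is finite for $t>0$. Fix $\rho$ with $C_1\rho\le1/2$, absorb the last term, and let $t\to0$. Leibniz's rule gives $H^k(\chi F)\le C\sum_{l\le k}H^lF$. So $D^kf\in L^p(V\setminus E)$, and Lemma 2.2 gives both regularity and (9). ■

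Both conclusions fail at every resonance.

**Theorem 3.3** *Suppose $(k,p)$ is resonant. Then some compactly supported invariant function satisfies (i)–(iii) on $M$ but is not in $W^{k,p}_{\rm loc}(M)$. There are also smooth invariant functions $F_\varepsilon$, supported in one compact set, such that $\sum_{l\le k}\|H^lF_\varepsilon\|_M$ is bounded and $\|F_\varepsilon\|_{k,M}\to\infty$.*

**Proof.** Take a wall point at which $N\ge2$ and $j=k-N/p$ is a positive odd integer. Define $F$ by
$$\phi(y,r)=\chi(|y|^2+r^2)\,r^j\,|\log r|^{-1/p},$$
where $\chi$ is smooth, has small support and equals one near zero. Since $j<k$,
$$|D^k\phi|\le Cr^{j-k}|\log r|^{-1-1/p},\qquad |D^l\phi|\le Cr^{j-l}\quad(l<k).$$
As $(k-j)p=N$, all these derivatives have finite norm $\|\cdot\|_\mu$. So (i) and (ii) hold. The derivatives of $F$ of order at most $j$ tend to zero at the wall, which gives (iii).

Near the origin, however,
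$$D^kf=|\log r|^{-1/p}D^k(|z|^j)+O\big(r^{j-k}|\log r|^{-1-1/p}\big).$$
The function $|z|^j$ is not a polynomial on the connected set $Z\setminus0$. By rotation invariance, $|D^k(|z|^j)|=cr^{j-k}$ with $c>0$. Since $\int_0dr/(r|\log r|)$ diverges, $D^kf\notin L^p$.

For the second assertion, multiply $\phi$ by $\theta(r/\varepsilon)$, where $\theta$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. The new terms in the derivatives of order at most $k$ are $O(\varepsilon^{j-k})$ and are supported in $r\le2\varepsilon$. Their norms are bounded. The full norms tend to infinity by Fatou's lemma. ■

For linear actions the lower-order terms can be removed.

**Theorem 3.4** *Let $G$ act orthogonally on a Euclidean space $V$. There is a constant $C$ such that*
$$\|D^kF\|_V\le C\|H^kF\|_V \tag{10}$$
*for all invariant $F\in C_c^\infty(V)$ if and only if $(k,p)$ is not resonant.*

*In that case an invariant $F$ lies in $W^{k,p}(V)$ if and only if it satisfies conditions (i) and (iii) of Theorem 3.2 and $H^lF\in L^p(V)$ for $l\le k$. All such $F$ satisfy (10).*

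**Proof.** At a resonance, (10) fails by Theorem 3.3 and Poincaré's inequality.

Otherwise, first let $F\in W^{k,p}(V)$ be invariant with compact support. If the origin is principal, or is a wall point with $N=1$, then $H^kF=|D^kF|$. If it is a wall point with $N\ge2$, use Lemma 2.3. If it is deep, use Theorem 3.2 and Proposition 3.1. In each case we obtain (10).

Now let $F$ satisfy the stated conditions. By Theorem 3.2 it is locally in $W^{k,p}$. Apply (10) to $\chi(|v|/R)F(v)$, where $\chi$ is a cutoff equal to one near zero, and let $R\to\infty$. This gives (10) for $F$. Since $F$ and $D^kF$ lie in $L^p(V)$, so do the intermediate derivatives. The converse follows from Theorem 3.2. ■

## 4 Spectral functions

Let $O(n)$ act by conjugation on the space $S^n$ of symmetric matrices, with $n\ge2$ and inner product $\operatorname{tr}(AB)$. The normal space at $A$ consists of the symmetric matrices commuting with $A$. If the eigenvalues of $A$ have multiplicities $n_1,\dots,n_s$, the slice representation is the *block space*
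$$S^{n_1}\oplus\dots\oplus S^{n_s},\qquad\text{with the group } O(n_1)\times\dots\times O(n_s).$$
So $A$ is principal if its eigenvalues are simple. It is a wall point if one eigenvalue is double and the others are simple, and then $N=2$. All other matrices are deep.

On the open chamber $\mathcal C=\{x\in\mathbb R^n:x_1>\dots>x_n\}$, put
$$w(x)=\prod_{i<j}(x_i-x_j),\qquad r_i=\frac{x_i-x_{i+1}}{\sqrt2},\qquad\delta_i=\frac{\partial_i-\partial_{i+1}}{\sqrt2}.$$
By Weyl's integration formula, $\lambda$ carries Lebesgue measure to a constant multiple of $w\,dx$. For $F=f\circ\lambda$ we have $H^lF=|D^lf|\circ\lambda$. At a wall point over the face $r_i=0$, the slice coordinate $r$ is $r_i$ and $\partial_r$ is $\delta_i$.

**Theorem 4.1** *Let $k\ge1$ and $1\le p<\infty$. The function $f\circ\lambda$ belongs to $W^{k,p}(S^n)$ if and only if the following conditions hold, for $i=1,\dots,n-1$.*

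*(a) The weak derivatives of $f$ on $\mathcal C$ of order at most $k$ lie in $L^p(\mathcal C,w)$.*

*(b) For each positive odd $j<k-2/p$, the function $\delta_i^jf$ tends to zero along the normal at almost every point of the face $r_i=0$.*

*(c) If $p=2$ and $k$ is even, then $\delta_i^{k-1}f/r_i\in L^2(\mathcal C,w)$. If $p=1$ and $k\ge3$ is odd, then $\delta_i(\delta_i^{k-2}f/r_i)\in L^1(\mathcal C,w)$.*

*In both cases listed in (c), that condition does not follow from (a) and (b).*

**Proof.** The pairs listed in (c) are exactly the resonant ones. For all other pairs the result is Theorem 3.4, and the last assertion follows from Theorem 3.3. So assume that $(k,p)$ is resonant. Up to sign, the expression in (c) is the operator $B$ of Section 2 in the variable $r_i$. We denote it by $B_if$.

*Step 1: $B_if$ is a component of $D^kF$.* Let $a,b$ be an orthonormal basis of a plane. Subtracting from $\phi$ its Taylor polynomial at $r$ shows that, at $z=ra$,
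$$D^k[\phi(|z|)]=\phi^{(k)}(r)\,a^{\otimes k}+\sum_{j<k,\ j\text{ odd}}r^{j-k}T_j\phi(r)\,\Theta_j,\qquad \Theta_j=D^k\big(|z|^j/j!\big)(a).$$

We claim that $a^{\otimes k}$ and the $\Theta_j$ are linearly independent. A relation between them gives a function $\phi(r)=c(r-1)^k+\sum_{j\text{ odd}}c_jr^j$ for which $D^k[\phi(|z|)]$ vanishes at $a$, and hence on the unit circle. The Taylor polynomial of order $k-1$ of $\phi(|z|)$ is then the same at all points of the circle, because its derivative with respect to the base point is zero. It is therefore rotation invariant. Its restriction to $\mathbb Ra$ is even and equals $\sum c_jr^j$. So all $c_j$ vanish, and then so does $c$.

At a principal matrix, work in an ordered eigenbasis with matrix units $E_{ij}$. Let $Z_i$ be the plane with basis
$$a=(E_{ii}-E_{i+1,i+1})/\sqrt2,\qquad b=(E_{i,i+1}+E_{i+1,i})/\sqrt2 .$$
Along $Z_i$ the function $F$ is locally radial, with radius $r_i$. By the claim,
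$$B_if=L\big(D^kF|_{Z_i}\big)$$
for a fixed linear functional $L$. Averaging, we may take $L$ to be unchanged under $b\mapsto-b$. In particular $|B_if|\le C|D^kF|$, so (c) is necessary. Condition (a) is clearly necessary, and (b) is necessary by Lemma 2.3(i).

*Step 2: a gauge.* On any block space, put
$$\Lambda F=H^kF+\sum_i\big|L(D^kF|_{Z_i})\big|,$$
where the sum is over pairs of eigenvalues adjacent within a block. Property (G1) is clear. For (G2), only changes of the radial coordinate affect the new terms. For such a change,
$$D\Phi\,b=cb,\qquad D\Phi\,a=ca+c'r_iu,$$
with $c$ and $c'$ locally bounded. Apart from lower derivatives, the error terms are thus bounded multiples of $r_iD^kF[\dots]$, with arguments among $a$, $b$ and $u$.

If no argument is $b$, such a term is at most $CH^kF$. Otherwise let $X=E_{i,i+1}-E_{i+1,i}$. At the matrix $A$ in question, $r_ib$ is a fixed multiple of $XA-AX$. Differentiating the identity $DF(A)[XA-AX]=0$ a further $k-1$ times bounds the term by $C|D^{k-1}F|$. So $\Lambda$ is a gauge.

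*Step 3: induction over block spaces.* We claim the following for every block space $V$, with principal part $V_0$. If $F\in W^{k-1,p}(V)\cap W^{k,p}_{\rm loc}(V_0)$ is invariant, has compact support and satisfies $\Lambda F\in L^p$, then
$$F\in W^{k,p}(V)\qquad\text{and}\qquad\|D^kF\|_V\le C\|\Lambda F\|_V. \tag{11}$$

We use induction on the dimension of the group. If the origin is principal there is nothing to prove. Suppose it is a wall point. Every odd $j<k-2/p$ satisfies $j<(k-1)-2/p$, because $k-2/p$ is odd. Lemma 2.3(i) at order $k-1$ therefore supplies the vanishing limits, and Lemma 2.3(ii) gives (11).

Suppose the origin is deep, and let $A\notin E$. The slice $\nu_A$ is a finer block space. Eigenvalues adjacent within a block of a small $v\in\nu_A$ remain adjacent in the corresponding block of $A+v$. So the gauge of the slice is at most $\Lambda$. For an invariant cutoff $\chi$,
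$$\Lambda(\chi F)\le C\Big(\Lambda F+\sum_{l<k}|D^lF|\Big).$$
Apply the induction hypothesis to $v\mapsto(\chi F)(A+v)$ on a small slice, with $\chi$ supported in the corresponding tube. This gives the local estimate (3) at $A$, and shows that $F\in W^{k,p}_{\rm loc}(V\setminus E)$. Proposition 3.1 and Lemma 2.2 now give (11).

*Step 4.* Let $f$ satisfy (a)–(c). The pair $(k-1,p)$ is not resonant, so Theorem 3.4 gives $F\in W^{k-1,p}(S^n)$. By (a) and (c), $\Lambda F\in L^p$. Apply (11) to $\chi(|A|/R)F(A)$ and let $R\to\infty$. ■

## 5 Examples and Conjecture

The Hessian formula of [9] has two parts: the Hessian of $f$, and the divided differences
$$\mathcal A^{i,j}=\frac{f'_i-f'_j}{x_i-x_j}.$$
For smooth symmetric $f$ with compact support, Theorem 3.4 gives
$$\|\mathcal A^{i,j}\|_{L^p(\mathcal C,w)}\le C\|\nabla^2f\|_{L^p(\mathcal C,w)}\qquad(1\le p<\infty,\ p\ne2).$$
For $p=2$ this family of inequalities fails. Condition (c) then says precisely that the entries $\mathcal A^{i,i+1}$ are square integrable.

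Next take $f(x)=x_m$, multiplied by a smooth radial cutoff. Theorem 4.1 shows that the ordered eigenvalue $\lambda_m$ is locally in $W^{k,p}(S^n)$ exactly when $k-2/p<1$. Condition (b) excludes $k-2/p>1$, and condition (c) excludes equality.

For Hermitian matrices the walls have $N=3$ and the weight is $w^2$. Unless $k-3/p$ is a positive odd integer, conditions (a) and (b) characterize $W^{k,p}$, with $w^2$ and $3/p$ in place of $w$ and $2/p$. In contrast with the real case, $p=2$ is never exceptional. For functions of the singular values of a real $m\times n$ matrix with $m\ge n\ge2$, the wall codimensions are $2$ and $m-n+1$.

Finally, let the unit circle act on $\mathbb C^n$ by scalar multiplication, with $n\ge2$. Here there is no analogue of the diagonal matrices. The only nonprincipal point is the origin, and it is deep. So (10) holds for all $k\ge1$ and $1\le p<\infty$, and there are no Neumann conditions.

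The form of the resonance condition suggests a statement for fractional orders, which we have not proved.

**Conjecture 5.1** *Let $1<p<\infty$ and $0<s<k$. Consider the closure of the smooth, compactly supported symmetric functions in the interpolation space $\big(L^p(\mathcal C,w),W^{k,p}(\mathcal C,w)\big)_{s/k,p}$. The map $f\mapsto f\circ\lambda$ identifies this closure with the spectral functions in the Besov space $B^s_{p,p}(S^n)$ if and only if $s-2/p$ is not a positive odd integer.*
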